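\documentclass{article}

\usepackage[margin=1.3in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}

\title{Adaptive Allocation with a Hierarchical Logit Prior:\\ Exact Regret Exponents and Incomplete Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kasy and Teytelboym (2020) show that Thompson sampling for combinatorial allocation has regret $O(\sqrt T)$ on average over the prior, and they recommend hierarchical priors for matching $U$ types to $V$ types. We determine how much of this guarantee holds at a fixed parameter value, for their binary-outcome model with hyperpriors such as the half-Cauchy. In every balanced matching market with nondegenerate capacities, the worst regret exponent is exactly $\min\{1,((U-1)(V-1)-2)_+/2\}$. If $(U-1)(V-1)\ge5$, then at some parameter value the algorithm has positive probability of never choosing an optimal matching, although the likelihood is correct and the prior density is positive everywhere. The worst exponent over all constraint sets is exactly $\min\{1,(UV-5)_+/2\}$. For suitable constraints in large markets, the failure persists with heavy-tailed random effects. A positive lower bound on the interaction variance removes it.
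\end{abstract}

\section{Introduction}
\label{sec:intro}

A matching program often has too many kinds of matches to study one at a time. An agency that places 8 types of refugees in 17 communities, for instance, faces 136 unknown employment rates. The usual response is to pool information. Each rate is modeled through a type effect, a community effect and an interaction, and the variance of each kind of effect is learned from the data.

\citet{KT}, henceforth KT, propose to allocate by Thompson sampling with such a prior. They prove that with $J$ options, $M$ of which are chosen in each of $T$ periods, expected regret is at most $\sqrt{JTM(\log(J/M)+1)/2}$. This holds for every prior, with the expectation taken over that same prior. Their hierarchical priors, however, are offered as defaults, and a policymaker who adopts a default operates in one fixed market. Can the guarantee be strengthened to cover each fixed parameter value, at least with a constant that depends on that value? With independent uniform priors it can, and regret is then logarithmic \citep{WC}.

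We show that for the hierarchical prior it cannot, except in very small markets, and we find the exact extent of the failure. We study KT's model for binary outcomes, which is the one in their application. The \emph{regret exponent} of a market is the smallest $b$ such that expected regret is at most $T^{b+o(1)}$ at every fixed parameter value. With half-Cauchy, half-normal or uniform priors on the three standard deviations, the exponents are as follows.

\begin{center}
\begin{tabular}{lccccc}
\hline
Numbers of types & $2\times2$ & $2\times3$ & $2\times4$ & $2\times5$, $3\times3$ & larger\\
\hline
Each nondegenerate balanced market & $0$ & $0$ & $1/2$ & $1$ & $1^\dagger$\\
Worst constraint set & $0$ & $1/2$ & $1^\dagger$ & $1^\dagger$ & $1^\dagger$\\
\hline
\end{tabular}
\end{center}

A dagger means that at some parameter value there is positive probability of choosing suboptimal allocations forever. The parameter values that cause this are simple: all matches follow the additive pattern, except for one that is unusually good. The algorithm infers from the other matches that interactions are tiny, and it gains confidence so fast that it never tests the exception.

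Three aspects of the result deserve mention. First, the likelihood is correct, the posterior is exact, and the prior has a positive density on a finite-dimensional space. Second, the first row of the table holds market by market, and there the algorithm itself collects the data that mislead it. Third, each lower bound on the exponent has a matching upper bound.

Our work connects the Bayesian analysis of Thompson sampling \citep{RVR,BS} to the study of incomplete learning that began with \citet{Roth}. The guarantees for hierarchical Thompson sampling in \citet{Basu} and \citet{Hong}, like that of KT, average over the prior. We compare our results with known lower bounds after stating them.

Section~\ref{sec:setup} gives the model and two examples of constraints. Section~\ref{sec:limits} states the main theorems and explains their proofs. Section~\ref{sec:implementation} considers changes to the prior, and Section~\ref{sec:application} returns to refugee resettlement. Appendix~\ref{sec:prelim} collects estimates for the likelihood and the prior, and Appendix~\ref{sec:proofs} proves the theorems.

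\section{Setup}
\label{sec:setup}

\paragraph{Cells and allocations}
There are $U\ge2$ types $u$ on one side of the market and $V\ge2$ types $v$ on the other. A \emph{cell} is a pair $i=(u,v)$. We write $K=UV$ and $d=(U-1)(V-1)$. An allocation is a nonnegative integer matrix $a$, where $a_i$ counts the matches made in cell $i$. It \emph{uses} cell $i$ if $a_i>0$. The feasible set $\A$ is finite, nonempty and constant over time, and every $a\in\A$ makes at most $M$ matches. This is KT's setting with observationally identical options merged. Leaving a participant unmatched corresponds to an option with outcome zero.

\paragraph{Outcomes and regret}
Each match in cell $i$ produces an independent Bernoulli outcome with mean $\theta_i\in(0,1)$, which is observed at the end of the period. If $A_t$ is the allocation in period $t$, expected regret at $\theta$ is
\[
\Reg_T(\theta)=\E_\theta\sum_{t=1}^T\Big(\max_{a\in\A}\langle a,\theta\rangle-\langle A_t,\theta\rangle\Big).
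\]
The regret exponent of $\A$ is
\[
e(\A)=\sup_{\theta\in(0,1)^K}\ \limsup_{T\to\infty}\frac{\log(1+\Reg_T(\theta))}{\log T}.
\]

\paragraph{Prior and policy}
Let $\sigma(x)=1/(1+e^{-x})$. The prior $\Pi$ is the binary-outcome model in Table~1 of KT. It gives cell $(u,v)$ the success probability $\sigma(\eta_{uv})$, where
\begin{equation}
\label{eq:prior}
\eta_{uv}=\mu+\tau_1\xi_u+\tau_2\xi'_v+\tau_0\xi_{uv}.
\end{equation}
The \emph{standardized effects} $\xi_u,\xi'_v,\xi_{uv}$ are standard normal, and all variables on the right are independent.

KT ask for a diffuse prior on the hyperparameters without naming one. We assume that $\mu$ has a bounded, continuous, positive density. We also assume that, for some integer $\alpha\ge1$, each of $\tau_0,\tau_1,\tau_2$ has a density that lies between two positive multiples of $\tau^{\alpha-1}$ near zero. The half-Cauchy, half-normal and proper uniform priors discussed by \citet{Gelman} have $\alpha=1$. A uniform or exponential prior on the variance has $\alpha=2$. Inverse-gamma priors are not covered.

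In each period Thompson sampling draws $\eta$ from the exact posterior and chooses the $a\in\A$ that maximizes $\langle a,\sigma(\eta)\rangle$. Ties have probability zero. We write $\Prob_t$ for the probability over this draw, given the history.

\subsection{Examples}

\begin{ex}[Two-sided matching]
\label{ex:matching}
In each period $r_u\ge1$ participants of type $u$ arrive, and community $v$ has $r'_v\ge1$ places. The market is \emph{balanced}: $\sum_ur_u=\sum_vr'_v=M$. The feasible allocations are all nonnegative integer matrices with these row and column sums. The market is \emph{nondegenerate} if no nonempty proper set of rows has the same total as a set of columns. This is the usual nondegeneracy condition for transportation problems. View cells as edges between rows and columns. In a nondegenerate market, the cells used by any allocation connect all rows and columns, because each connected component has equal row and column totals.
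\end{ex}

\begin{ex}[Family sizes and tied placements]
\label{ex:knapsack}
In KT's application families differ in size, one outcome is recorded per family, and families with local ties have predetermined destinations. Suppose that in each period $m\ge1$ tied families are placed in every cell other than $(1,1)$. Community 1 has two further places. They go either to two single people of type 2 (allocation $a^0$) or to one couple of type 1 (allocation $a^1$). Thus $\A=\{a^0,a^1\}$, and $a^1$ is better exactly when $\theta_{11}>2\theta_{21}$.
\end{ex}

\section{Limits of the performance guarantee}
\label{sec:limits}

Define
\[
\beta=\frac{(d-1-\alpha)_+}{2},\qquad
\beta^*=\beta+\frac{(U-1-\alpha)_++(V-1-\alpha)_+}{2}.
\]
For $\alpha=1$ these are $\beta=(d-2)_+/2$ and $\beta^*=(UV-5)_+/2$.

\begin{theo}[Matching markets]
\label{theo:matching}
Under the assumptions of Section~\ref{sec:setup}, every nondegenerate market in Example~\ref{ex:matching} has
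\[
e(\A)=\min\{1,\beta\}.
\]
If $\beta>1$, there is a $\theta\in(0,1)^K$ at which, with positive probability, Thompson sampling never chooses an optimal allocation. In particular $\Reg_T(\theta)\ge cT$ for some $c>0$ and all $T$.
\end{theo}

\begin{theo}[General constraints]
\label{theo:general}
Under the assumptions of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}[(i)]
\item Every feasible set has $e(\A)\le\min\{1,\beta^*\}$.
\item Equality holds in Example~\ref{ex:knapsack}.
\item Let $\beta^*>1$ and $\epsilon,\delta\in(0,1)$. There are $m$ and $c>0$ with the following property in Example~\ref{ex:knapsack}. Suppose that $\theta_{11}=3/4$ and that all other entries of $\theta$ are within $\rho\le1/100$ of $1/4$. Then, with probability at least $1-\epsilon$, Thompson sampling chooses the suboptimal allocation in every period
\[
2\le t\le c\,\rho^{-2\beta^*+\delta}.
\]
For $\rho=0$ this means every period $t\ge2$.
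\end{enumerate}
\end{theo}

\paragraph{Discussion of Theorems \ref{theo:matching} and \ref{theo:general}}
For $\alpha=1$, the rate $T^{1/2+o(1)}$ holds at every parameter value of a nondegenerate market if and only if $d\le3$. A hyperprior that vanishes at zero to a higher fixed order only moves the threshold to a larger market.

The theorems are consistent with KT's bound, which implies that the parameter values with linear regret have prior probability zero. Part (iii) of Theorem~\ref{theo:general} shows that the damage also reaches their neighbors, over a horizon whose exponent grows with the number of cells. It further shows that failure can be nearly certain when there are many tied placements. In Theorem~\ref{theo:matching} we prove only that the probability of failure is positive, and we do not treat degenerate markets.

\paragraph{Intuition for the proofs}
Small values of $\tau_0$ put a large amount of prior mass near the additive matrices. Suppose that all cells but one have been measured to precision $h=t^{-1/2}$ and look additive. This verifies $d-1$ restrictions. One explanation is that $\tau_0$ is of order $h$, which has prior probability $h^\alpha$. The other is that $\tau_0$ is large and the restrictions hold by accident, which has probability $h^{d-1}$. Only the second leaves room for an exception in the remaining cell. That cell is therefore tried with probability about $h^{d-1-\alpha}=t^{-\beta}$, and these probabilities are summable when $\beta>1$.

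Two further arguments are needed in a matching market. For the lower bound, nothing forces the algorithm to measure the other cells, and a single matching that it selects uses only a spanning tree. Lemma~\ref{lem:matching} shows that the least sampled of these cells is always used with probability $t^{-o(1)}$, however unequal the counts have become.

For the upper bound, the prior has stronger singularities where a main-effect variance vanishes together with $\tau_0$. These produce the larger exponent $\beta^*$. In a balanced market, however, all allocations are tied at those singularities, so a very small change in an untested cell makes the algorithm use it. Lemma~\ref{lem:explore} turns this observation into a comparison of posterior masses.

\paragraph{Relationship to the literature}
The closest results we know are due to \citet{HT} and \citet{ZC}. The former show that Jeffreys' prior can give polynomial expected regret in Gaussian bandits with unknown noise variance, because of rare runs with very large regret. The latter consider semi-bandits with independent uniform priors. They obtain regret exponential in the dimension, and nearly linear regret when the parameter may depend on $T$. At each fixed parameter the growth in $T$ remains logarithmic in their setting \citep{WC,Perrault}. \citet{HB} obtain linear regret up to a horizon exponential in the dimension, and \citet{LL} study how regret depends on the prior probability of the true model. Our theorems give linear regret at a fixed parameter over an unbounded horizon, and exact exponents below that threshold. They also show that the consistency of Thompson sampling for almost every parameter \citep{KO} can fail at particular parameters, even for a standard prior with positive density.

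Several ingredients are classical. Hierarchical normal priors are known to have singular marginals, as in the harmonic prior of \citet{Stein}. The comparison of the two explanations above is the dimension penalty of \citet{Schwarz}. We also use the change of measure of \citet{LR} and a waiting-time argument in the style of \citet{AG}.

\section{Choice of prior in practice}
\label{sec:implementation}

\subsection{Heavy-tailed effects}

A natural response is to make exceptional cells more plausible by giving the effects heavy tails. This does not suffice under general constraints, because the best allocation may need many exceptions at once. Consider any distribution for which there are $\nu>0$ and $C$ such that
\begin{equation}
\label{eq:tails}
\sup_x\Prob(|\xi-x|\le s)\le Cs^\nu,\qquad \Prob(|\xi|>1/s)\le Cs^\nu\qquad(0<s\le1).
\end{equation}
Examples are the Cauchy, every Student distribution, and the horseshoe \citep{CPS}.

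\begin{theo}
\label{theo:tails}
Let the standardized effects in \eqref{eq:prior} be i.i.d.\ with a distribution satisfying \eqref{eq:tails}, and keep the other assumptions of Section~\ref{sec:setup}. If $U=V>36(1+\alpha)/\nu$, there are a feasible set and a $\theta$ at which, with positive probability, Thompson sampling never chooses the optimal allocation.
\end{theo}

\subsection{A lower bound on the interaction variance}

Removing the singularity does suffice.

\begin{prop}
\label{prop:floor}
In the model of Section~\ref{sec:setup}, replace the distribution of $\tau_0$ by any distribution on $[\tau_{\min},\infty)$, where $\tau_{\min}>0$. Then $\Reg_T(\theta)$ is at most polylogarithmic in $T$, for every feasible set and every $\theta\in(0,1)^K$.
\end{prop}

The modified prior still pools information across cells, and KT's bound holds on average over it. The proposition is asymptotic and does not say how to choose $\tau_{\min}$ for a given horizon.

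\section{Application to refugee resettlement}
\label{sec:application}

KT's application has $U=8$ and $V=17$. For $\alpha=1$ this gives $\beta=55$ and $\beta^*=65.5$, far above the threshold of one. In Example~\ref{ex:knapsack} with these dimensions and enough tied placements, the horizon in Theorem~\ref{theo:general}(iii) is of order $\rho^{-131+\delta}$. These numbers describe the prior at the size of the application. They are not a claim about KT's data, in which arrivals vary over time and the true interactions may be large.

\appendix
\numberwithin{equation}{section}

\section{Estimates for the likelihood and the prior}
\label{sec:prelim}

Positive constants $c,C$ may change from line to line. They may depend on the market, the prior and $\theta$, but not on time or on the history. The same uniformity applies to factors $t^{o(1)}$. A quantity is \emph{negligible} if it is $O(t^{-b})$ for every $b$. Distances are in the maximum norm, and $\kl$ is the Bernoulli Kullback--Leibler divergence.

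\subsection{The likelihood}

Fix a reference parameter $\theta$, and write $x=\eta-\logit\theta$. Draw in advance an \emph{outcome table} of independent variables $X_{in}\sim\mathrm{Bernoulli}(\theta_i)$, where $X_{in}$ is the outcome of the $n$th match in cell $i$. Put $D_{in}=\sum_{l\le n}(X_{il}-\theta_i)$. Relative to $\theta_i$, the likelihood of the first $n$ outcomes is
\[
\ell_{in}(x_i)=\exp\big(D_{in}x_i-n\psi_i(x_i)\big),\qquad
\psi_i(x)=\kl\big(\theta_i,\sigma(\logit\theta_i+x)\big).
\]
The function $\log\ell_{in}$ is $n$-Lipschitz. Since $\psi_i(0)=\psi_i'(0)=0$ and $0<\psi_i''\le1/4$,
\begin{equation}
\label{eq:psi}
c\min(x^2,|x|)\le\psi_i(x)\le x^2/8,\qquad|\psi_i'(x)|\le|x|/4.
\end{equation}
Let $N_i=N_i(t)$ be the number of matches in cell $i$ before period $t$, and abbreviate $\ell_i=\ell_{iN_i}$. The posterior is proportional to the measure
\[
Z(H)=\int_H\prod_i\ell_i(x_i)\,d\Pi.
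\]
We write $Z$ for its total mass. Conditioning on the outcome table does not change the choice probabilities $\Prob_t$, which are functions of the history.

\begin{lem}[Typical likelihoods]
\label{lem:likelihood}
For each $\epsilon>0$ there are constants $n_0,C$ and a set $\Omega$ of tables, of probability at least $1-\epsilon$, on which the following hold for all $i,n$, with $\lambda_n=C\log^C(n+3)$:
\begin{gather*}
D_{in}^2\le Cn\log\log(n+16),\qquad \sup_x\ell_{in}(x)\le\lambda_n,\\
\ell_{in}(x)\ge1/\lambda_n\ \text{ if }|x|\le(n+1)^{-1/2},\qquad
\ell_{in}(x)\le\lambda_ne^{-\sqrt n|x|}\ \text{ if }n\ge n_0.
\end{gather*}
The constants are uniform over $\theta$ in a compact subset of $(0,1)^K$.
\end{lem}

\begin{proof}
By Hoeffding's maximal inequality, the first bound fails for a given $i$ and some $n\in[2^k,2^{k+1})$ with probability at most $2(\log(2^k+16))^{-C}$. The sum over $i$ and $k$ is less than $\epsilon$ for large $C$. This defines $\Omega$, and we enlarge $C$ as needed below.

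The third bound follows from \eqref{eq:psi}. For the fourth,
\[
\log\ell_{in}(x)+\sqrt n|x|\le(|D_{in}|+\sqrt n)|x|-cn\min(x^2,|x|).
\]
For $|x|\le1$ the right side is at most $(|D_{in}|+\sqrt n)^2/(4cn)$. For $|x|\ge1$ it is negative once $n\ge n_0$. The second bound follows for $n\ge n_0$. For $n<n_0$, use $\ell_{in}\le\min(\theta_i,1-\theta_i)^{-n}$.
\end{proof}

\subsection{The prior}

Let $S_0$ be the space of additive matrices, those of the form $(y_u+y'_v)$. Let $S_1\subset S_0$ consist of the matrices that depend only on $v$, and $S_2\subset S_0$ of those that depend only on $u$. An element of $S_0$ is a linear function of its entries on any spanning tree, and hence also of any $K-1$ of its entries. Put
\[
\bar\tau_l=\max(\tau_l,\tau_0),\qquad p_1=(U-1-\alpha)_+,\qquad p_2=(V-1-\alpha)_+.
\]
For each integer $k\ge0$, the assumption on the hyperpriors gives
\begin{equation}
\label{eq:moment}
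\E\big[\max(\tau_l,s)^{-k}\big]\le Cs^{-(k-\alpha)_+}\log(2+1/s)\qquad(0<s\le C).
\end{equation}

Call a draw \emph{$t$-regular} if every standardized effect is at most $\log t$ in absolute value. The prior probability of an irregular draw is negligible. Regular draws satisfy
\begin{equation}
\label{eq:regular}
\dist(\eta,S_l)\le C\bar\tau_l\log t\qquad(l=0,1,2).
\end{equation}
Given everything except the $\xi_{uv}$, the entries of $\eta$ are independent with densities at most $1/\tau_0$. Together with \eqref{eq:regular}, this shows that for every cell $j$ and every rectangle $B$ in the other coordinates,
\begin{equation}
\label{eq:offpole}
\Pi\big(t\text{-regular},\ \dist(\eta,S_0)\ge c,\ \eta_{-j}\in B\big)\le C(\log t)^{K}\operatorname{vol}(B).
\end{equation}

\begin{lem}[Lower bound on the prior density]
\label{lem:density}
Fix $C_0\ge1$. Suppose that $\|\eta\|\le C_0$, that $0<s_0\le s_l\le C_0$ for $l=1,2$, and that $\dist(\eta,S_l)\le C_0s_l$ for $l=0,1,2$. Then the prior density $f$ of $\eta$ satisfies
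\[
f(\eta)\ge c\,s_0^{\alpha-d}s_1^{-p_1}s_2^{-p_2}.
\]
In particular, $f$ is bounded away from zero on compact sets.
\end{lem}

\begin{proof}
If $p_l=0$, replace $s_l$ by $C_0$. Decompose $\eta$ orthogonally into interactions, row contrasts, column contrasts and the grand mean. Given the $\tau_l$, these components are independent. The first three are centered spherical normals, with dimensions $d$, $U-1$, $V-1$ and variances $\tau_0^2$, $\tau_0^2+V\tau_1^2$, $\tau_0^2+U\tau_2^2$. At the given point their norms are at most $Cs_0$, $Cs_1$, $Cs_2$.

For a small $c_1$, the event that $\tau_l\in[c_1s_l,2c_1s_l]$ for all $l$ has probability at least $c(s_0s_1s_2)^\alpha$. On this event the first three components have joint density at least $cs_0^{-d}s_1^{1-U}s_2^{1-V}$. The grand mean is $\mu$ plus a centered normal of bounded variance, so its density is at least $c$. Multiplying gives the claim.
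\end{proof}

\begin{lem}[Upper bound on the prior mass of a rectangle]
\label{lem:rectangle}
Let $E$ be a nonempty proper set of cells, and let $F$ be a maximal forest in $E$. Then $|E\setminus F|\le d-1$. There are integers $0\le k_1\le U-1$ and $0\le k_2\le V-1$ with $1+k_1+k_2=|F|$ for which the following holds. If a rectangle $Q\subset\mathbb R^E$ has sides at most $h$ on $F$ and at most $h_i$ on $i\in E\setminus F$, then
\[
\Pi(\eta_E\in Q\mid\tau_0,\tau_1,\tau_2)\le
\frac{Ch^{|F|}}{\max(\bar\tau_1,h)^{k_1}\max(\bar\tau_2,h)^{k_2}}\prod_{i\in E\setminus F}\min\Big(1,\frac{h_i}{\tau_0}\Big).
\]
\end{lem}

\begin{proof}
The number $|E\setminus F|$ is the cycle rank of $E$. Cycle rank cannot fall when edges are added, and it equals $d-1$ when one cell is missing.

Given the $\tau_l$, the covariance of $\eta-\mu\mathbf 1$ is $\tau_0^2I+\tau_1^2G_1+\tau_2^2G_2$. Here $G_1\preceq VI$ and $G_2\preceq UI$ are the sums of outer products of the row indicators and of the column indicators. The covariance therefore dominates $c^2(\tau_0^2I+\bar\tau_1^2G_1+\bar\tau_2^2G_2)$. So $\eta$ is distributed as a sum of independent terms: $\mu\mathbf 1$, normal row, column and cell effects with standard deviations $c\bar\tau_1$, $c\bar\tau_2$ and $c\tau_0$, and a remainder.

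Integrating out the cell effects on $E\setminus F$ gives the final product. By induction on leaves, the row and column indicators span $\mathbb R^F$. Choose a basis made of $\mathbf 1$, $k_1$ row indicators and $k_2$ column indicators. It cannot contain all rows or all columns, since either set sums to $\mathbf 1$. Given the other terms, the event $\eta_F\in Q_F$ confines each of the corresponding independent coefficients to an interval of length $Ch$. This gives the first factor.
\end{proof}

\section{Proofs}
\label{sec:proofs}

We first establish three lemmas on choice probabilities. Lemma~\ref{lem:explore} gives the upper bounds, and Lemmas~\ref{lem:matching} and~\ref{lem:knapsack} give the lower bounds.

\subsection{Exploration at an arbitrary parameter}
\label{ssec:upper}

Fix $\theta$ and a large horizon $T$. In this subsection, regularity and negligibility refer to $T$. Set
\[
L=\lceil\log^2T\rceil,\qquad h=\frac1{\sqrt{MT}\log T},\qquad W=\prod_i\max_{0\le n<L}\sup_x\ell_{in}(x)\ge1.
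\]
We have $\E\sup_x\ell_{in}(x)=\sum_{k=0}^n\sup_p\binom nkp^k(1-p)^{n-k}\le n+1$. By independence across cells, $\E W\le L^{2K}$.

Let $G$ be the event that $D_{in}^2\le n\log(MT)$ for all $i$ and all $n\le MT$. Hoeffding's inequality gives $\Prob(G^c)\le2K/(MT)$. Fix a table in $G$ and a period $t\le T$, and define
\[
E=\{i:N_i\ge L\},\qquad B=\big\{x_E:|x_i|\le(\log T)^{2/3}N_i^{-1/2}\text{ for all }i\in E\big\}.
\]
For $i\in E$, \eqref{eq:psi} implies three facts. We have $\ell_i\le T^C$ everywhere. Outside the $i$th side of $B$ we have $\ell_i\le\exp(-c(\log T)^{4/3})$. On that side $\log\ell_i$ is $(1/h)$-Lipschitz. The first two facts give
\begin{equation}
\label{eq:negligible}
Z(x_E\notin B\text{ or irregular})/W\quad\text{is negligible.}
\end{equation}
Let $\Lambda=\int_B\prod_{i\in E}\ell_i\,dx_E$, with $\Lambda=1$ if $E$ is empty. The third fact and $\ell_i(0)=1$ give $\Lambda\ge ch^K$.

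Let $O$ be the event that $x_E\in B$ and $|x_i|\le1/L$ for all $i\notin E$. On $O$ we have $\|x\|\le(\log T)^{-1/3}$, so for large $T$ the chosen allocation is optimal at $\theta$. Also $\ell_i\ge1/e$ on $O$ for $i\notin E$, so Lemma~\ref{lem:density} gives
\begin{equation}
\label{eq:O}
Z(O)\ge cL^{-K}\Lambda\ge T^{-C}.
\end{equation}
Call an allocation \emph{exploratory} if it uses a cell outside $E$.

\begin{lem}[Probability of exploration]
\label{lem:explore}
Suppose that every optimal allocation is exploratory. Then
\[
\Prob_t(A_t\text{ is exploratory})\ge W^{-1}T^{-\beta^*-o(1)}.
\]
In a nondegenerate market of Example~\ref{ex:matching}, $\beta^*$ can be replaced by $\beta$.
\end{lem}

\begin{proof}
The hypothesis implies that $E$ is a proper set of cells and that every draw in $O$ leads to exploration.

\emph{General constraints.}
Partition $B$ into rectangles $Q$ with sides in $[h/2,h]$. Lemma~\ref{lem:rectangle}, the inequality $\bar\tau_l\ge\tau_l$ and \eqref{eq:moment} give
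\begin{equation}
\label{eq:cube}
\Pi(x_E\in Q)\le T^{o(1)}h^{|E|-2\beta^*}.
\end{equation}
This is trivial if $E$ is empty. On each $Q$ the product $\prod_{i\in E}\ell_i$ varies by a bounded factor, while $\prod_{i\notin E}\ell_i\le W$. Summing over $Q$ gives $Z(x_E\in B)\le WT^{\beta^*+o(1)}\Lambda$. With \eqref{eq:negligible} and \eqref{eq:O}, this proves the first claim.

\emph{Matching markets, away from ties.}
If $d\le\alpha$ then $\beta^*=\beta=0$, so assume $d-1\ge\alpha$. We may also assume that $E$ contains a spanning tree, since otherwise every allocation is exploratory. Let
\[
H=\{\dist(\eta,S_1\cup S_2)\le1/L\}.
\]
By \eqref{eq:regular}, a regular draw outside $H$ has $\bar\tau_1,\bar\tau_2\ge T^{-o(1)}$. For such draws Lemma~\ref{lem:rectangle} gives \eqref{eq:cube} with $\beta$ in place of $\beta^*$. Hence
\begin{equation}
\label{eq:outside}
Z(H^c,\ x_E\in B,\ \text{regular})\le WT^{\beta+o(1)}Z(O).
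\end{equation}

\emph{Matching markets, near ties.}
On $H\cap\{x_E\in B\}$ the matrix $\eta$ is bounded, because it is close to $S_0$ and bounded on a spanning tree. Fix $j\notin E$. Partition the set of $\eta_{-j}$ with $x_E\in B$ into rectangles $Q$ with sides in $[h/2,h]$. Consider any $Q$ that contains the projection $y$ of a point of $H$. Put
\[
s_l=h+\min_{z\in S_l}\|y-z_{-j}\|\quad(l=1,2),\qquad s=\min(s_1,s_2)\le2/L.
\]
By \eqref{eq:regular}, a regular draw with $\eta_{-j}\in Q$ has $\max(\bar\tau_l,h)\ge\max(\tau_l,cs_l/\log T)$ for $l=1,2$. Apply Lemma~\ref{lem:rectangle} to all cells but $j$, and then \eqref{eq:moment}. This gives
\begin{equation}
\label{eq:stuck}
\Pi(\eta_{-j}\in Q,\ \text{regular})\le T^{o(1)}h^{K-1-2\beta}s_1^{-p_1}s_2^{-p_2}.
\end{equation}

Let $z\in S_1\cup S_2$ attain the minimum that defines $s$. For a large constant $C_1$, set
\[
R_Q=\{\eta:\eta_{-j}\in Q,\ C_1s\le\eta_j-z_j\le2C_1s\}.
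\]
All allocations have the same value at $\sigma(z)$, because row and column sums are fixed. On $R_Q$, the value of an allocation that avoids $j$ exceeds this by at most $Cs$. The value of one that uses $j$ exceeds it by at least $cC_1s-Cs$, and such an allocation exists. So every draw in $R_Q$ leads to exploration.

Two elements of $S_0$ whose entries outside $j$ are within $2s_l$ of each other are within $Cs_l$ in all entries. Points of $R_Q$ are therefore within $Cs_l$ of $S_l$ for both $l=1,2$, and they are within $Cs$ of $S_0$. Lemma~\ref{lem:density} gives
\begin{equation}
\label{eq:moved}
\Pi(R_Q)\ge ch^{K-1}s^{1+\alpha-d}s_1^{-p_1}s_2^{-p_2}\ge ch^{K-1}s_1^{-p_1}s_2^{-p_2}.
\end{equation}

For the same reason, every $\eta\in H$ with $\eta_{-j}\in Q$ has $|\eta_j-z_j|\le C/L$. The function $\log\ell_j$ is $L$-Lipschitz, and the other $\log\ell_i$ are $(1/h)$-Lipschitz on $Q$. So the full likelihood varies by a bounded factor over $R_Q\cup(H\cap\{\eta_{-j}\in Q\})$. Compare \eqref{eq:stuck} with \eqref{eq:moved} and sum over $Q$. Since the sets $R_Q$ are disjoint,
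\[
Z(H,\ x_E\in B,\ \text{regular})\le T^{\beta+o(1)}Z(\text{the draw leads to exploration}).
\]
Together with \eqref{eq:negligible}, \eqref{eq:O} and \eqref{eq:outside}, this proves the second claim.
\end{proof}

\subsection{Choice probabilities at an additive parameter}

Write $o=(1,1)$. Consider a nondegenerate market with $\beta>0$, so that $2\beta=d-1-\alpha$ and $(U,V)\ne(2,2)$. Label the types so that $r_1$ and $r'_1$ are smallest. Then $r_1+r'_1<M$.

Let $\A_0$ be the set of allocations that avoid $o$. The matrix with entry zero at $o$ and entries
\[
\frac{r_1r'_v}{M-r'_1}\ \text{ at }(1,v),\qquad
\frac{r'_1r_u}{M-r_1}\ \text{ at }(u,1),\qquad
\frac{(M-r_1-r'_1)r_ur'_v}{(M-r_1)(M-r'_1)}\ \text{ at }(u,v),
\]
for $u,v>1$, has the required margins. Transportation polytopes have integer vertices, so this matrix is a mixture of vertices in $\A_0$. Hence every cell other than $o$ is used by some vertex in $\A_0$.

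Define $\theta^\vartheta$ by
\[
\theta_{11}=\vartheta,\qquad\theta_{1v}=\tfrac12,\qquad\theta_{u1}=\tfrac1{10},\qquad\theta_{uv}=\tfrac14\qquad(u,v>1).
\]
Since the margins are fixed,
\begin{equation}
\label{eq:value}
\langle a,\theta^\vartheta\rangle=\text{constant}+a_o\big(\vartheta-\tfrac7{20}\big).
\end{equation}
We take $\theta^{1/4}$ as the reference parameter. Its logit is $(\mathbf 1_{u=1}-\mathbf 1_{v=1}-1)\log3$, which lies in $S_0$. Let $\Omega$ be as in Lemma~\ref{lem:likelihood} with $\epsilon=1/2$, and let $\kappa=\kl(\frac14,\frac7{20})$.

\begin{lem}[Choice probabilities in a matching market]
\label{lem:matching}
Fix $\delta\in(0,\kappa)$. On $\Omega$, the following hold for all large $t$ and all histories with $N_o\le\log^2t$. Let $j$ be a least sampled cell among those other than $o$.
\begin{enumerate}[(a)]
\item $\Prob_t(A_t\text{ uses }j)\ge t^{-\delta/2}$.
\item If $N_j\ge t^{1-\delta}$, then $\Prob_t(A_t\text{ uses }o)\le t^{-(1-\delta)\beta+\delta}e^{-(\kappa-\delta)N_o}+t^{-2}$.
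\end{enumerate}
\end{lem}

\begin{proof}
Put $h=t^{-1/2}$ and $h_i=(N_i+1)^{-1/2}$. Then $ch\le h_i\le h_j\le1$ for $i\ne o$. Define
\[
\Psi(s)=s^{-2\beta}\prod_{i\ne o}\min(h_i,s),\qquad\Psi^*=\sup_{0<s\le h_j}\Psi(s).
\]
Since $\Psi$ decreases beyond $h_j$, we have $\Psi(s)\le\Psi^*$ for all $s>0$. Also $\Psi^*\ge\Psi(h_j)\ge t^{-C}$.

\emph{Draws that use $j$.}
For $s\le h_j$ and a small constant $c_1$, consider the region
\[
c_1s/2\le x_j\le c_1s,\qquad|x_i|\le c_1^2\min(h_i,s)\quad\text{for all }i\ne j.
\]
By \eqref{eq:value}, the maximizer on this region lies in $\A_0$. The allocations in $\A_0$ are tied at $x=0$. Those that use $j$ gain at least $cc_1s-Cc_1^2s$, and the others gain at most $Cc_1^2s$. So the maximizer uses $j$.

On the region the likelihood is at least $t^{-o(1)}$ by Lemma~\ref{lem:likelihood}, and $f\ge cs^{\alpha-d}$ by Lemma~\ref{lem:density}. The side in coordinate $o$ has length at least $csh_o\ge st^{-o(1)}$. Taking the supremum over $s$ gives
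\begin{equation}
\label{eq:usesj}
Z(\text{the maximizer uses }j)\ge t^{-o(1)}\Psi^*.
\end{equation}

\emph{Total mass.}
The likelihood is at most $t^{o(1)}$. By Lemma~\ref{lem:likelihood}, we lose only negligible mass by restricting to the event $H$ that the draw is $t$-regular and that $|x_i|\le h_i\log^2t$ for all $i\ne o$ with $N_i\ge n_0$.

Since $N_o\le\log^2t$, some allocation in $\A_0$ has been chosen at least $ct$ times. There is thus a spanning tree $F$ that avoids $o$ and has $h_i\le Ch$ on all its cells. By connectedness, $F$ contains cells $(1,v)$ and $(u,v)$ for some $u,v>1$. They share a column and their reference values differ, so $\dist(\eta,S_1)\ge c$ on $H$. Symmetrically, $\dist(\eta,S_2)\ge c$. By \eqref{eq:regular}, $\bar\tau_1,\bar\tau_2\ge c/\log t$ on $H$.

Let $\tilde\tau=\min(1,\max(\tau_0,h))$. Then
\begin{align}
\Pi(H)&\le t^{o(1)}h^{|F|}\,\E\prod_{i\notin F,\,i\ne o}\min(1,h_i/\tilde\tau)\label{eq:t1}\\
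&\le t^{o(1)}\,\E\big[\tilde\tau^{-\alpha}\Psi(\tilde\tau)\big]\label{eq:t2}\\
&\le t^{o(1)}\Psi^*.\label{eq:t3}
\end{align}
Inequality \eqref{eq:t1} is Lemma~\ref{lem:rectangle}. Replacing $\tau_0$ by $\tilde\tau$ costs a constant because $h_i\ge ch$, and the factors for cells with $N_i<n_0$ can be included because they are bounded below. Inequality \eqref{eq:t2} uses $h\le C\min(h_i,\tilde\tau)$ on $F$ and the fact that the product has $d-1$ factors. Inequality \eqref{eq:t3} follows from \eqref{eq:moment}. Hence $Z\le t^{o(1)}\Psi^*$, and \eqref{eq:usesj} proves (a).

\emph{Draws that use $o$.}
Choose $\vartheta_-\in(\frac14,\frac7{20})$ with $\kl(\frac14,\vartheta_-)>\kappa-\delta$. Under the hypothesis of (b), $x_{-o}$ tends to zero uniformly on $H$. By \eqref{eq:value}, for large $t$ a draw in $H$ can use $o$ only if $\sigma(\eta_o)\ge\vartheta_-$. In that case $\eta_{11}-\eta_{12}-\eta_{21}+\eta_{22}\ge c$, so $\dist(\eta,S_0)\ge c$.

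On $\Omega$ we have $D_{on}/n\to0$ uniformly. For large $n$, the concave function $\log\ell_{on}$ is thus decreasing where $\sigma(\eta_o)\ge\vartheta_-$, and it is at most $-(\kappa-\delta)n$ there. So $\ell_{on}\le Ce^{-(\kappa-\delta)n}$ on that range for all $n$. By \eqref{eq:offpole},
\[
Z(H,\ \text{the maximizer uses }o)\le t^{o(1)}e^{-(\kappa-\delta)N_o}\prod_{i\ne o}h_i.
\]
By \eqref{eq:usesj}, $Z\ge t^{-o(1)}h_j^{-2\beta}\prod_{i\ne o}h_i$. Since $h_j^2\le t^{-(1-\delta)}$, dividing proves (b).
\end{proof}

Now consider Example~\ref{ex:knapsack} with $\beta^*>0$. Then $d-1\ge\alpha$, and $2\beta^*=d-1-\alpha+p_1+p_2$. Take a reference parameter with $\theta_o=1/4$ and all other entries within $\rho\le1/100$ of $1/4$. Let $\Omega$ be as in Lemma~\ref{lem:likelihood}.

\begin{lem}[Choice probabilities with tied placements]
\label{lem:knapsack}
Let $\kappa'=\kl(\frac14,\frac12)$, fix $\delta\in(0,\kappa')$, and put $n=m(t-1)$. On $\Omega$, for all large $n$ and all histories with $N_o\le\log^2n$,
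\[
\Prob_t(A_t=a^1)\le n^\delta\big(n^{-\beta^*}+\rho^{2\beta^*}\big)+n^{-2}.
\]
The threshold on $n$ does not depend on $m$ or $\rho$. If $\rho=0$, the first term can be multiplied by $e^{-(\kappa'-\delta)N_o}$.
\end{lem}

\begin{proof}
We have $n\le N_i\le3n$ for $i\ne o$. Put $s=n^{-1/2}+\rho$, and consider the region where $|x_i|\le(3n+1)^{-1/2}$ for $i\ne o$ and $|x_o|\le s/(N_o+1)$. It lies within $Cs$ of a constant matrix. Lemma~\ref{lem:density} with $s_0=s_1=s_2=s$ gives $f\ge cs^{-2\beta^*-1}$ there. By Lemma~\ref{lem:likelihood},
\[
Z\ge n^{-o(1)}s^{-2\beta^*}n^{-(K-1)/2}.
\]
Up to mass that is negligible in $n$, the draw is $n$-regular and $|x_i|\le n^{-1/2}\log^2n$ for $i\ne o$. For large $n$ these cells have sampled success probabilities in $[0.23,0.27]$. Choosing $a^1$ then requires $\sigma(\eta_o)\ge0.46$, and so $\eta_{11}-\eta_{12}-\eta_{21}+\eta_{22}>1/2$. By \eqref{eq:offpole}, such draws have mass at most $n^{o(1)}n^{-(K-1)/2}$. Dividing gives the bound.

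If $\rho=0$, choosing $a^1$ requires $\sigma(\eta_o)\ge1/2-o(1)$. On that range $\ell_o\le Ce^{-(\kappa'-\delta)N_o}$, as in the proof of Lemma~\ref{lem:matching}(b).
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{theo:matching}]
\emph{Upper bound.}
Use the notation of Section~\ref{ssec:upper}. Tables outside $G$ contribute at most $2K$ to expected regret. Fix a table in $G$. There are at most $KL$ exploratory periods, since each raises a count that is below $L$. By Lemma~\ref{lem:explore}, the expected number of periods in which every optimal allocation is exploratory is therefore at most $KL\,WT^{\beta+o(1)}$.

In any other period, some optimal allocation uses only cells in $E$. For large $T$, a suboptimal allocation that is not exploratory can then be chosen only if $x_E\notin B$. By \eqref{eq:negligible} and \eqref{eq:O}, this has probability at most $W/T$. Each period costs at most $M$, and $\E W\le L^{2K}$. So $\Reg_T(\theta)\le T^{\beta+o(1)}$. Since also $\Reg_T(\theta)\le MT$, we get $e(\A)\le\min\{1,\beta\}$.

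\emph{Cell $o$ is rarely used at $\theta^{1/4}$.}
For the lower bound we may assume $\beta>0$. Fix $b\ge0$ with $\beta+b\kappa>1$. We claim that, with positive probability under $\theta^{1/4}$,
\begin{equation}
\label{eq:rare}
\text{cell $o$ is used only in periods $t$ with }N_o(t)<b\log t.
\end{equation}
Choose $\delta\in(0,\kappa)$ so small that $q=(1-\delta)\beta-\delta+b(\kappa-\delta)>1$. Fix a large $t_0$ and a table in $\Omega$.

Every vertex of the transportation polytope is the unique maximizer on a nonempty open subset of $(0,1)^K$. To see this, take a small multiple of a vector that exposes the vertex and add $1/2$ to each entry. The posterior density is positive, so with positive probability the first $t_0-1$ allocations cycle through the vertices in $\A_0$. Condition on this event. Then $N_o(t_0)=0$, and $N_i(t_0)\ge ct_0$ for $i\ne o$.

Let $\zeta\ge t_0$ be the first period that violates \eqref{eq:rare}. For $t_0\le t\le\zeta$ we have $N_o(t)\le b\log t+M\le\log^2t$, so Lemma~\ref{lem:matching} applies. Write $N_{\min}(t)=\min_{i\ne o}N_i(t)$.

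For $t_0\le t\le2t_0$ we have $N_{\min}(t)\ge ct_0\ge t^{1-\delta}$. Let $t>2t_0$. By part (a) of the lemma, each period in $[t/2,t)$ up to $\zeta$ uses a least sampled cell with conditional probability at least $t^{-\delta/2}$. Any $K$ such uses raise $N_{\min}$ by at least one. Comparison with a binomial variable and Chernoff's bound give
\[
\Prob\big(\zeta\ge t,\ N_{\min}(t)<t^{1-\delta}\big)\le\exp(-ct^{1-\delta/2}).
\]
The event $\zeta=t$ requires that $o$ is used while $N_o(t)\ge b\log t$. Part (b) of the lemma therefore gives
\[
\Prob(\zeta<\infty)\le\sum_{t\ge t_0}\Big(t^{-q}+t^{-2}+\exp(-ct^{1-\delta/2})\Big).
\]
This is less than $1/2$ for large $t_0$, uniformly over tables in $\Omega$. The claim follows.

\emph{Regret at $\theta^\vartheta$.}
Let $\vartheta\in(\frac7{20},1)$. By \eqref{eq:value}, each period that avoids $o$ costs at least $\vartheta-7/20$.

If $\beta>1$, take $b=0$. Then \eqref{eq:rare} says that $o$ is never used. The probability of this event does not depend on $\vartheta$, so it is positive under $\theta^\vartheta$. This proves the theorem for $\beta>1$.

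If $\beta\le1$, then $b>0$. Put $n=\lceil b\log T\rceil+M$. The event $\{N_o(T+1)\le n\}$ has probability at least $c$ under $\theta^{1/4}$, and it depends on the outcomes in cell $o$ only through the first $n$ of them. By the law of large numbers, their likelihood ratio of $\vartheta$ to $1/4$ is $\exp(-n\kl(\frac14,\vartheta)+o(n))$ with probability tending to one under $\theta^{1/4}$. The event therefore has probability at least $T^{-b\kl(1/4,\vartheta)-o(1)}$ under $\theta^\vartheta$. On it, at least $T-n$ periods avoid $o$. Hence
\[
\Reg_T(\theta^\vartheta)\ge T^{1-b\kl(1/4,\vartheta)-o(1)}.
\]
Let $b$ decrease to $(1-\beta)/\kappa$ and $\vartheta$ decrease to $7/20$. This gives $e(\A)\ge\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:general}]
(i) The proof of the upper bound in Theorem~\ref{theo:matching} applies with the first claim of Lemma~\ref{lem:explore}.

(ii) We may assume $\beta^*>0$. Let all entries of the reference parameter equal $1/4$, and fix $b\ge0$ with $\beta^*+b\kappa'>1$. Choose $\delta\in(0,\kappa')$ so that $q=\beta^*-\delta+b(\kappa'-\delta)>1$. With positive probability the first $t_0-1$ allocations are $a^0$. On $\Omega$, Lemma~\ref{lem:knapsack} bounds the conditional probability of a later violation of \eqref{eq:rare} by $C\sum_{t\ge t_0}(t^{-q}+t^{-2})$. For large $t_0$ this is less than $1/2$, so \eqref{eq:rare} has positive probability.

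Now raise $\theta_o$ to $\vartheta>1/2$, so that each choice of $a^0$ costs $\vartheta-1/2$. The last step of the preceding proof applies with $\beta^*,\kappa',1/2$ in place of $\beta,\kappa,7/20$. It gives $e(\A)\ge\min\{1,\beta^*\}$.

(iii) Here $a^1$ is optimal, since $3/4>2\cdot0.26$. Until the first choice of $a^1$ after period 1, we have $N_o\le1$. The likelihood bounds of Lemma~\ref{lem:likelihood} for cell $o$, relative to $1/4$, then hold whatever the outcome in that cell. So Lemma~\ref{lem:knapsack} applies, with $\Omega$ restricting only the other cells. Take $\Prob(\Omega)\ge1-\epsilon/3$.

Choose $\delta'\in(0,\kappa')$ with $\beta^*-\delta'>1$ and $(1+\delta')(2\beta^*-\delta)\le2\beta^*$. For large $m$, sum the bound of Lemma~\ref{lem:knapsack}, with $\delta'$ for $\delta$, over $n=m,2m,\dots$. The probability of choosing $a^1$ in some period $2\le t\le T$ is at most
\[
\epsilon/3+C\big(m^{\delta'-\beta^*}+m^{-2}\big)+m^{\delta'}T^{1+\delta'}\rho^{2\beta^*}.
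\]
Fix $m$ so that the second term is at most $\epsilon/3$. For small $c$, the third term is at most $\epsilon/3$ whenever $T\le c\rho^{-2\beta^*+\delta}$. It is zero if $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:tails}]
Write $n=U=V$. There are two allocations, and both make one match in every off-diagonal cell. In addition, $a^0$ makes $2n$ matches in cell $(2,1)$, while $a^1$ makes one match in every diagonal cell. Let $\theta$ equal $3/4$ on the diagonal and $1/4$ elsewhere. Then $a^1$ is optimal.

Fix a table in $\Omega$, suppose that only $a^0$ has been chosen before period $t$, and put $h=t^{-1/2}$. Consider the draws in which the three scales and $|\mu-\logit\frac14|$ are at most a small multiple of $h$, and all standardized effects are bounded by a constant. By Lemma~\ref{lem:likelihood} these give
\[
Z\ge t^{-o(1)}h^{1+3\alpha}.
\]
Up to negligible mass, all off-diagonal cells have $|x_i|\le h^{3/4}$. We bound the prior probability that this holds and $a^1$ is chosen. Call the cells $(u,u+1)$, with indices modulo $n$, the shifted diagonal. Given $\mu$ and the scales, the $n$ entries on the shifted diagonal are independent, and so are the $n$ entries on the diagonal.

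Suppose that some scale exceeds $h^{1/2}$. By \eqref{eq:tails}, each entry on the shifted diagonal has $|x_i|\le h^{3/4}$ with conditional probability at most $Ch^{\nu/4}$. This case contributes at most $Ch^{n\nu/4}$.

Suppose instead that all scales are at most $h^{1/2}$. By \eqref{eq:tails}, each entry is more than $1/10$ from $\mu$ with conditional probability at most $Ch^{\nu/2}$. For large $t$, choosing $a^1$ requires the sampled probabilities on the diagonal to average at least $4/9$. At least $n/6$ of them must then exceed $1/3$. Since $\logit\frac13-\logit\frac14>0.4$, either these entries or all entries on the shifted diagonal are more than $1/10$ from $\mu$. This case contributes at most $Ch^{n\nu/12}$.

The likelihood is at most $t^{o(1)}$, so $\Prob_t(A_t=a^1)\le t^{o(1)}h^{n\nu/12-1-3\alpha}$. The exponent of $h$ exceeds 2, so these probabilities are summable. Each is less than one, because the prior gives positive mass to draws near a constant matrix, at which $a^0$ is chosen. Hence $a^0$ is chosen forever with positive probability.
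\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
The prior is a mixture of nondegenerate normal distributions, so its density is still bounded away from zero on compact sets. Thus \eqref{eq:negligible} and \eqref{eq:O} continue to hold. Since $\tau_0\ge\tau_{\min}$, inequality \eqref{eq:cube} improves to $\Pi(x_E\in Q)\le Ch^{|E|}$. The first part of the proof of Lemma~\ref{lem:explore} then gives an exploration probability of at least $c/(WL^K)$. Counting periods as in the proof of Theorem~\ref{theo:matching} yields $\Reg_T(\theta)=O(L^{3K+1})$, where $L=\lceil\log^2T\rceil$.
\end{proof}

\end{document}
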